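# When Is Alignment Free in Contrastive Learning? A Critical Temperature and the Kissing Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Most contrastive losses contain a term that pulls the views of an image together. The Decoupled Uniformity loss of Dufumier et al. (2023) has none. It repels the centroids of the views with a Gaussian potential, and alignment is supposed to follow. In dimension $d$, this was proved for at most $d+1$ samples. We find the two thresholds at which it stops being true.

First, minimizers are perfectly aligned for all dataset and batch sizes if and only if the temperature $t$ is at most an explicit value $t_d\approx0.826\,d$. Second, when all temperatures are allowed, the critical size for the full-batch loss is the *kissing number* $\tau_d$. In high dimension and at each temperature, all but an exponentially small fraction of the sizes $n\le\tau_d$ have only aligned minimizers. For large $t$, no size $n>\tau_d$ has an aligned minimizer.

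We then treat overlapping augmentations together with a prior kernel. We obtain a sharp condition for class recovery, and a downstream error bound that needs no alignment assumption.

## 1. Introduction

Contrastive learning (CL) asks two things of an encoder with values on the unit sphere. Views of one image should have the same representation (*alignment*), and different images should be spread out (*uniformity*). Standard losses devote one term to each goal (Wang & Isola, 2020; Yeh et al., 2022).

Dufumier et al. (2023) proposed to use a single term. They average the views of each image into a centroid and make the centroids repel each other. A centroid lies in the unit ball, and it reaches the sphere exactly when the views agree. If repulsion pushes every centroid to the boundary, alignment comes for free. Centroids can also be smoothed with a kernel, which is how their method uses prior knowledge.

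Their theory depends on this mechanism but establishes it only for $n\le d+1$ samples, where the optimum is a simplex. They leave $n>d+1$ open. Their large-sample theorem is restricted to encoders that are already aligned, and their main downstream bounds assume approximate alignment. The question is delicate because the Gaussian potential is not superharmonic: when the sphere is crowded, a centroid may prefer the empty interior.

We determine when this happens. Our contributions are as follows.

1. We find the exact temperature up to which every minimizer of the mini-batch loss is aligned, for all dataset sizes, batch sizes and numbers of views (Theorem 1).
2. We show that, over all temperatures, the critical size for the full-batch loss is the kissing number (Theorem 2). This is our main result. The proof needs neither the value of the kissing number nor the shape of the optimal configurations.
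3. With a prior kernel, we give conditions under which minimizers send each class to one point. The condition is sharp when there are at most $d$ classes (Theorem 3).
4. We bound the downstream error by the excess loss, for every encoder (Theorem 4).

## 2. Related Works

Finite-batch minimizers of contrastive and cross-entropy losses have mostly been studied where the optimal configuration is explicit. This covers the simplex regime $n\le d+1$ (Graf et al., 2021; Koromilas et al., 2024), with extensions up to $n=2d$ (Koromilas et al., 2024; Alcala et al., 2026). Other objectives also obtain alignment from the length of the centroid. Yerxa et al. (2023) and Sepanj et al. (2026) use spectral functions of the centroid matrix. Zhao et al. (2026) use a Gaussianity test, and show that its population minimizers are aligned while its plug-in estimator favours misalignment. These results do not cover Decoupled Uniformity.

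Downstream guarantees usually rest on the augmentation graph (HaoChen et al., 2021; Wang et al., 2022), which Dufumier et al. (2023) enlarge by a kernel graph. With labels or target similarities given, Lee et al. (2025) find thresholds for class collapse and Vock et al. (2026) describe optimal embeddings. Our bound for the kernel loss uses the convexity argument around the simplex that is familiar from this supervised literature.

In electrostatics, it is a classical question when repelling charges leave the boundary (Berezin, 1985; Levin & Arenzon, 2003). For measures, minimizing Gaussian energy on a ball is the cutoff-rate problem of the peak-limited Gaussian channel (Saleh & Salz, 1987). For Shannon capacity, Dytso et al. (2019) determine when a single sphere is optimal. Our $t_d$ is the analogous threshold, and we claim no novelty for it at the level of measures. The new points are that it governs every finite configuration, and what happens beyond it.

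The proofs borrow the Poisson kernel of $\Delta-a^2$ (Duffin, 1971), fractional moments as used in expurgation (Gallager, 1965), and the bound of Kabatiansky & Levenshtein (1978). They also use the standard averaging over spherical caps (see Cohn & Zhao, 2014).

## 3. Alignment with Decoupled Uniformity

**Problem setup.** Let $d\ge2$. Write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\mathbb S$ for its boundary, and $\sigma$ for the uniform probability on $\mathbb S$. An encoder is a measurable map $f:\mathcal X\to\mathbb S$. An image $\bar x$ has views $x\sim\mathcal A(\cdot|\bar x)$ and centroid $\mu_{\bar x}=\mathbb E f(x)$. Put
$$k_t(z,w)=e^{-t\|z-w\|^2}.$$
Following Dufumier et al. (2023), we call $t>0$ the temperature.

Take a dataset $\bar x_1,\dots,\bar x_N$. Let $\hat\mu_i$ be the average of $f$ over $V\ge2$ independent views of $\bar x_i$, with $\hat\mu_i=\mu_{\bar x_i}$ if $V=\infty$. Let $B$ be a uniformly random batch of $n$ distinct indices, where $2\le n\le N$. The Decoupled Uniformity loss is
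$$\mathcal L(f)=\mathbb E\,F(\hat\mu_1,\dots,\hat\mu_N),\qquad F(z_1,\dots,z_N)=\mathbb E_B\log\frac1{n(n-1)}\sum_{i\ne j\in B}k_t(z_i,z_j).$$
The original paper analyses the minimizers for $N=n$ and $V=\infty$, and trains with $N\gg n$ and $V=2$. Throughout, minimizers are global.

**Definition 3.1** (Perfect alignment). An encoder is *aligned* if it is $\mathcal A(\cdot|\bar x_i)$-almost surely constant for every $i$.

**Assumption 1** (Separated views). The laws $\mathcal A(\cdot|\bar x_i)$ are atomless and have disjoint supports.

This assumption is in force in Sections 3.1 and 3.2 and is dropped in Section 3.3. Under it, the laws of $f(x)$ for the $N$ images can be chosen freely. Hence minimizers exist by compactness, and any failure of alignment is caused by the loss itself. For $V=\infty$, the problem is to minimize $F$ over $\mathbb B^N$.

### 3.1 The critical temperature

**Definition 3.2** (Alignment weight). Let
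$$\Phi(a)=\int e^{au_1}\,d\sigma(u),\qquad\psi=\log\Phi,\qquad\gamma(t)=t-\psi(2t).$$
Let $t_d$ be the unique positive zero of $\gamma$.

Lemma 1 in Appendix A.1 shows that
$$\kappa(d-1)\le t_d\le\kappa d,\qquad\kappa=\min_{1/2<c<1}\frac{-\log(1-c^2)}{4c-2}=0.826\ldots\tag{1}$$

**Theorem 1** (Critical temperature).

(a) If $t\le t_d$, every minimizer of $\mathcal L$ is aligned, for all $N\ge n\ge2$ and all $2\le V\le\infty$.

(b) If $t>t_d$, $V\in\{2,\infty\}$ and $N\ge n\ge e^t/(e^{-\gamma(t)}-1)$, no minimizer is aligned.

(c) If $t>t_d$ and $V=\infty$, each centroid of a minimizer has norm $1$ or norm at most $r_t$. Here $r_t<1$ depends only on $d$ and $t$, and $r_t\to0$ as $t\downarrow t_d$.

Proof in Appendix A.3.

**Intuition.** The potential $k_t$ is superharmonic only within distance $\sqrt{d/2t}$, so the usual minimum principle applies for $t<d/8$. We instead replace an interior centroid by a random point of the sphere. Its law lowers the expected interaction with *every* point of the ball, so the argument works for all batches at once. It remains valid until the origin becomes as good a position as a uniform point of the sphere. Part (c) shows that the failure is abrupt: just above $t_d$, the views of a misaligned image nearly cancel.

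The next statement explains the name of $\gamma$. It holds for arbitrary augmentations. Let $\mathcal L_{\rm align}(f)=\mathbb E\|f(x)-f(x')\|^2$, where $x,x'$ are independent views of a random image. Let
$$J_t=\iint k_t\,d\sigma\,d\sigma=e^{-t-\gamma(t)}.$$

**Proposition 1** (Hidden alignment term). For independent images $\bar x,\bar x'$ and every encoder,
$$\log\mathbb E\,k_t(\mu_{\bar x},\mu_{\bar x'})\ge\log J_t+\gamma(t)\,\mathcal L_{\rm align}(f).$$
If $t\le t_d$, the left side equals $\log J_t$ exactly when $\mu_{\bar x}$ has law $\sigma$. Proof in Appendix A.3.

### 3.2 The critical batch size is the kissing number

Above $t_d$, alignment depends on the number of samples. We now consider the full-batch loss, $N=n$, with $V\in\{2,\infty\}$.

**Definition 3.3** (Good sizes, kissing number). A size $n\ge2$ is *good* at temperature $t$ if every minimizer is aligned. The kissing number $\tau_d$ is the largest number of points of $\mathbb S$ with pairwise distances at least $1$.

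**Theorem 2** (Critical batch size).

(a) There is an absolute constant $d_0$ with the following property. For all $d\ge d_0$, all $t>0$ and all $m\le\tau_d$, at most $e^{-d/200}m$ of the sizes $n\le m$ fail to be good.

(b) For every $d$ there is $t_d^\star$ such that no minimizer is aligned when $t\ge t_d^\star$ and $n>\tau_d$.

(c) For every $d$ and $t$, all sizes $n\le(4/3)^{(d-1)/2}$ are good.

(d) Let $0<\epsilon\le1$, let $d$ be large enough in terms of $\epsilon$, and let $t\ge5d/\epsilon$. Then all sizes $n\le e^{-\epsilon d}\tau_d$ are good, and no minimizer is aligned when $n\ge e^{\epsilon d}\tau_d$.

Proof in Appendices A.4–A.6.

Let $n^*(d,t)$ be the supremum of the good sizes. For $d\ge d_0$, parts (a) and (b) give
$$(1-e^{-d/200})\,\tau_d\ \le\ \min_{t>0}n^*(d,t)\ \le\ \tau_d .$$

**Intuition.** The origin is at distance $1$ from the whole sphere. For very large $t$, it becomes attractive once two aligned centroids are forced closer than $1$. This explains (b) and (d).

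The difficult case of (a) is $t$ of order $d$. There the closest pair does not determine the energy, and the optimal configurations are unknown. We compare two costs.

- An optimally placed interior centroid carries energy at least $e^{-t}(2/\sqrt3)^{d-1}$, wherever the other centroids are.
- A point of a kissing configuration carries energy at most $e^{-t+0.138d}$, because its close neighbours form a spherical code with inner products at most about $1/3$.

Since $\log(2/\sqrt3)=0.1438\ldots$, the first cost is exponentially larger. Each bad size forces a large jump in the minimal energy, and the total of these jumps up to $\tau_d$ is limited by the second cost.

**Interpretation.** For a good size, the case $n>d+1$ reduces exactly to the classical energy problem on the sphere. Cohn & Kumar (2007) proved that regular polygons, cross-polytopes and the minimal vectors of the $E_8$ and Leech lattices minimize every Gaussian energy on their spheres. These configurations therefore minimize Decoupled Uniformity for $t\le t_d$. By (c), the cross-polytope does so for every $t$ when $d\ge30$.

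Exceptional sizes can occur, at least in low dimension. Take $d=2$ and $n=6=\tau_2$. The hexagon has pair energy at least $6e^{-t}$, whereas a pentagon with its centre has energy $(5+o(1))e^{-t}$ as $t\to\infty$.

### 3.3 Overlapping augmentations and a prior kernel

We now let augmentations overlap. The sets of images and views are finite, with positive marginal probabilities. The images form $C\ge2$ equally likely classes. Let $A$ be the operator $f\mapsto\mu$ between the two $L^2$ spaces, and let $P$ be conditional expectation given the class.

The prior is a symmetric, entrywise nonnegative, positive semidefinite kernel on images. We assume that its integral operator satisfies $K1=1$. For a ridge parameter $\lambda>0$, put
$$S=(1+\lambda)K(K+\lambda)^{-1},\qquad T=SA,\qquad\mathcal L_K(f)=\log\mathbb E\,k_t\big(Tf(\bar x),Tf(\bar x')\big).$$
This is the population form of Kernel Decoupled Uniformity. The factor $1+\lambda$ only rescales $t$. The *extended graph* joins two images if they share a view or have a positive kernel value.

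**Definition 3.4** (Intra-class correlation). Let $\rho$ be the least number in $[0,1]$ such that $TT^*\preceq P+\rho^2(\mathrm{Id}-P)$.

If each class is connected in the extended graph, then $\rho<1$ (Appendix A.7). Thus $\rho$ quantifies the extended connectivity hypothesis of Dufumier et al. (2023). Set
$$q=e^{-2tC/(C-1)},\qquad Z=\frac{1+(C-1)q}{C},\qquad\rho_*^2=\frac qZ .$$

**Theorem 3** (Class recovery). Suppose that no edge joins two classes. Call an encoder *collapsed* if it is constant on the views of each class.

(a) For any $C$ and $d$, every minimizer of $\mathcal L_K$ is collapsed provided that
$$\rho^2<\frac{\gamma(t)}t\cdot\frac{C-1}{C-1+e^{4t}}.$$

(b) Let $C\le d$. If $\rho<\rho_*$, every minimizer collapses the classes onto a regular simplex centred at the origin. If $\rho>\rho_*$, no minimizer is collapsed.

Proof in Appendix A.7.

The condition in (a) requires $t<t_d$, and no such statement holds above $t_d$. Indeed, suppose that $\rho=0$ and that the views of each class split into two halves of equal mass. Then a class mean can be placed at the origin, and the proof of Theorem 1(b) applies with $n=C$ large.

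**Example** (Feature suppression). Let an image consist of a class, a style and some random bits, with style and bits independent given the class. Augmentations resample the style, and $K$ averages over the bits. Each operation alone has $\rho=1$, but together they give $T=P$ and $\rho=0$. For $C\le d$, every minimizer then discards both style and bits, at every temperature.

**Theorem 4** (Downstream bound without an alignment assumption). Allow edges between classes, and suppose that $\rho<\rho_*$. For every encoder $f$, the excess $\Delta(f)=e^{\mathcal L_K(f)}/Z-1$ is nonnegative. Moreover, some affine classifier on the centroids $\mu_{\bar x}$ has error at most
$$\left(\frac{10}{t(\rho_*^2-\rho^2)}+\frac{C}{\rho_*^2(e^t-1-t)}\right)\Delta(f).$$
Proof in Appendix A.7.

**Interpretation.** The classifier does not need the prior at test time. Suppose that some encoder $f_0$ satisfies $\mathbb E\|Tf_0(\bar x)-v_y\|\le\eta$, where $y$ is the class of $\bar x$ and $v_1,\dots,v_C\in\mathbb S$ is a centred regular simplex. Since $k_t$ is $\sqrt t$-Lipschitz in each variable, every minimizer has $\Delta\le2\sqrt t\,\eta/Z$. Its error is therefore $O(\eta)$.

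## 4. Numerical Values

The table evaluates Definition 3.2, (1) and Theorem 2(c). No network was trained.

| $d$ | Critical temperature $t_d$ | Full-batch sizes guaranteed good at every $t$ |
|---|---|---|
| 2 | 1.36 | – |
| 3 | 2.15 | – |
| 128 | between 104.9 and 105.8 | $n\le8\cdot10^7$ |
| 256 | between 210.6 and 211.6 | $n\le8\cdot10^{15}$ |

The default temperature $t=2$ of Dufumier et al. (2023) thus gives alignment at every batch size exactly when $d\ge3$. At this temperature, the threshold $\rho_*^2$ is about $0.11$, $0.64$ and $0.95$ for $10$, $100$ and $1000$ classes.

## 5. Conclusion

Repelling centroids aligns the views at every batch size up to the temperature $t_d$. Beyond that temperature, and in high dimension, it still does so for almost every full-batch size up to the kissing number. Neither threshold can be raised. With a prior kernel, a quantitative form of connectivity replaces the alignment assumption of the earlier downstream bounds.

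Our results concern global minimizers over unrestricted encoders. Two questions remain open. We do not know whether Theorem 2(a) has any exceptional sizes in high dimension. We also do not know the critical batch size above $t_d$ when batches are drawn from a much larger dataset.

## A. Proofs

We use three classical facts.

**(F1)** We have
$$\Phi(a)=\Gamma(d/2)(2/a)^{d/2-1}I_{d/2-1}(a)=\prod_{k\ge1}(1+a^2/j_k^2),$$
where the $j_k$ are the positive zeros of the Bessel function of order $d/2-1$. Also $\Phi''+(d-1)\Phi'/a=\Phi$ (Watson, 1944).

**(F2)** The form $\langle\nu,\nu'\rangle=\iint k_t\,d\nu\,d\nu'$ is an inner product on finite signed measures.

**(F3)** (Kabatiansky & Levenshtein, 1978.) Fix $0<c<1$. As $d\to\infty$, a set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $c$ has size at most $e^{(R(c)+o(1))d}$, where
$$R(c)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha,\qquad\alpha=\tfrac12\big((1-c^2)^{-1/2}-1\big).$$
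In particular, $R(1/3)<0.1369$ and $R(1/2)<0.2783$.

### A.1 Properties of the alignment weight

For $0\le v\le1$, define
$$\ell(v)=t(1-v)+\psi(2t\sqrt v)-\psi(2t).$$

**Lemma 1.**

(i) The function $\gamma$ has a unique positive zero $t_d$, which satisfies (1). It is positive on $(0,t_d)$ and negative on $(t_d,\infty)$.

(ii) We have $\gamma\big(\frac{d-1}3\big)\ge\frac{d-1}2\log\frac43$. In particular, $\frac{d-1}3<t_d$.

(iii) If $0\le b\le t_d\le t$, then $\psi(2b)\ge b^2/t$.

(iv) The function $\ell$ is strictly concave, with $\ell(0)=\gamma(t)$, $\ell(1)=0$ and $\ell'(1)<0$. Hence $\ell(v)\ge\gamma(t)(1-v)$, strictly for $0<v<1$.

*Proof.* As the cumulant generating function of $u_1$, the function $\psi$ is strictly convex, and $\psi'$ increases from $0$ to $1$ on $[0,\infty)$. So $\gamma$ is strictly concave, with $\gamma(0)=0$, $\gamma'(0)=1$ and $\gamma'(\infty)=-1$. This gives the sign pattern in (i).

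By (F1), the function $v\mapsto\psi(\sqrt v)=\sum_k\log(1+v/j_k^2)$ is strictly concave and vanishes at $0$. Together with $\ell'(1)=t(\psi'(2t)-1)$, this gives (iv). It also shows that $\psi(a)/a^2$ and $\psi'(a)/a$ decrease. For $0<b\le t_d$ we get $\psi(2b)/b^2\ge\psi(2t_d)/t_d^2=1/t_d$, which gives (iii).

By (F1), $\psi''=1-\psi'^2-(d-1)\psi'/a$. Since $0\le\psi''\le\psi'/a$,
$$\frac ad\le\frac{\psi'(a)}{1-\psi'(a)^2}\le\frac a{d-1}.$$
Let $\Lambda(b)=\max_{0\le c<1}\{bc+\frac12\log(1-c^2)\}$. Its derivative is the inverse function of $c\mapsto c/(1-c^2)$. Applying $\Lambda'$ to the last display and integrating gives
$$d\,\Lambda(a/d)\le\psi(a)\le(d-1)\,\Lambda\big(a/(d-1)\big).$$
The definition of $\kappa$ says that $\Lambda(2\kappa)=\kappa$. Hence $\gamma(\kappa d)\le0\le\gamma(\kappa(d-1))$, which is (1). Finally, the maximum defining $\Lambda(2/3)$ is attained at $c=1/2$. So $\Lambda(2/3)=\frac13-\frac12\log\frac43$, which gives (ii). ∎

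### A.2 Moving a centroid to the sphere, or to the origin

**Lemma 2** (Sweeping). Let $a>0$ and $\|\xi\|<1$. There is a probability $\omega_{a,\xi}$ on $\mathbb S$ such that
$$\int e^{a\,u\cdot w}\,d\omega_{a,\xi}(u)\le\frac{\Phi(a)}{\Phi(a\|\xi\|)}\,e^{a\,\xi\cdot w}\qquad\text{for all }w\in\mathbb B,$$
with equality if $\|w\|=1$.

*Proof.* Let $X$ be Brownian motion started at $\xi$, and let $\zeta$ be its hitting time of $\mathbb S$. The martingale $\exp(aX_s\cdot w-a^2\|w\|^2s/2)$ is bounded up to time $\zeta$. Optional stopping gives
$$\mathbb E\big[e^{-a^2\zeta/2}e^{aX_\zeta\cdot w}\big]\le e^{a\xi\cdot w},$$
with equality if $\|w\|=1$. Averaging the equality over $w\sim\sigma$ gives $\mathbb Ee^{-a^2\zeta/2}=\Phi(a\|\xi\|)/\Phi(a)$. Take for $\omega_{a,\xi}$ the law of $X_\zeta$, weighted by $e^{-a^2\zeta/2}$ and normalized. ∎

For $\|z\|<1$ put $\omega_z=\omega_{2t,z}$. For $z\in\mathbb S$ let $\omega_z$ be the point mass at $z$. Expanding the squares in $k_t$, Lemma 2 gives
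$$\int k_t(u,w)\,d\omega_z(u)\le e^{-\ell(\|z\|^2)}\,k_t(z,w)\qquad\text{for all }z,w\in\mathbb B.\tag{2}$$

Let $Q_n$ be the minimum of $\binom n2^{-1}\sum_{i<j}k_t(u_i,u_j)$ over $\mathbb S^n$. Averaging over subconfigurations shows that $Q_n$ is nondecreasing in $n$.

**Lemma 3** (From points to encoders).

(i) If every minimizer of $F$ on $\mathbb B^N$ lies in $\mathbb S^N$, then every minimizer of $\mathcal L$ is aligned.

(ii) If $Q_n>e^{-t}$ and $V\in\{2,\infty\}$, then no minimizer of $\mathcal L$ is aligned.

*Proof.* (i) We have $\mathcal L\ge\min F$, and an aligned encoder attains this value. So for any minimizer, $(\hat\mu_i)$ minimizes $F$ almost surely, and hence $\|\hat\mu_i\|=1$. An average of unit vectors has norm $1$ only if they coincide. Thus independent views of $\bar x_i$ have the same representation almost surely, which is alignment.

(ii) Take an aligned encoder with values $u=(u_1,\dots,u_N)$. Let $u^{(i)}$ be $u$ with $u_i$ replaced by $0$. For a batch $B$, let $H_B$ be the sum of $k_t$ over its unordered pairs, and let $W_{i,B}$ be the part of that sum involving $i$. Using $\log(1+x)\le x$,
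$$\begin{aligned}\sum_{i=1}^N\big(F(u^{(i)})-F(u)\big)&=\mathbb E_B\sum_{i\in B}\log\Big(1+\frac{(n-1)e^{-t}-W_{i,B}}{H_B}\Big)\\&\le\mathbb E_B\frac{n(n-1)e^{-t}-2H_B}{H_B}<0.\end{aligned}$$
So $F(u^{(i)})<F(u)$ for some $i$. Send a fraction $p$ of the views of $\bar x_i$ to $-u_i$. If $V=\infty$, the choice $p=1/2$ lowers the loss. If $V=2$, the loss changes by $2p\,(F(u^{(i)})-F(u))+O(p^2)$, which is negative for small $p$. ∎

### A.3 The critical temperature

*Proof of Proposition 1.* Direct integration gives $\int k_t(z,u)\,d\sigma(u)=J_te^{\ell(\|z\|^2)}$. For any probability $\nu$ on $\mathbb B$, (F2) and the Cauchy–Schwarz inequality give
$$\langle\nu,\nu\rangle\ge\frac{\langle\nu,\sigma\rangle^2}{J_t}=J_t\Big(\int e^{\ell(\|z\|^2)}d\nu(z)\Big)^2.\tag{3}$$
Let $\nu$ be the law of $\mu_{\bar x}$. The stated bound follows from Jensen's inequality, Lemma 1(iv) and the identity $\mathcal L_{\rm align}=2\,\mathbb E(1-\|\mu_{\bar x}\|^2)$. If $t\le t_d$, then $\ell\ge0$. So $\langle\nu,\nu\rangle=J_t$ forces equality in Cauchy–Schwarz, which means $\nu=\sigma$. ∎

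*Proof of Theorem 1.* Let $(z_i)$ minimize $F$, and suppose that $r=\|z_1\|<1$. For a batch $B\ni1$, write its pair sum as $H'_B+W_B(z_1)$, where $W_B=\sum_{j\in B\setminus\{1\}}k_t(\cdot,z_j)$. Replace $z_1$ by $u\sim\omega_{z_1}$. By Jensen's inequality and (2),
$$\mathbb E_u\log\big(H'_B+W_B(u)\big)\le\log\big(H'_B+e^{-\ell(r^2)}W_B(z_1)\big).$$
The other batches are unchanged. Minimality therefore implies
$$\ell(r^2)\le0.\tag{4}$$

**Part (a).** If $t\le t_d$, then (4) and Lemma 1(iv) leave only the case $t=t_d$, $z_1=0$. In this case take $u\sim\sigma$. Then
$$\mathbb E_uk_t(u,z_j)=e^{-t}\Phi(2t\|z_j\|)\,k_t(0,z_j)\le k_t(0,z_j).$$
By minimality, equality holds here and in Jensen's inequality for every batch $B\ni1$. Fix such a batch. Its other points lie on $\mathbb S$, and $W_B$ is constant on $\mathbb S$. The equality case of Lemma 2 then gives a constant $c>0$ with
$$\sum_{j\in B\setminus\{1\}}e^{2t\,\xi\cdot z_j}=c\,\Phi(2t\|\xi\|)\qquad\text{for all }\|\xi\|<1.$$
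So a finitely supported measure and $c\sigma$ have the same Laplace transform near $0$, and hence coincide. This is impossible for $d\ge2$. Lemma 3(i) now gives (a).

**Part (b).** Apply (3) to the empirical measure of $n$ points of $\mathbb S$. This gives $Q_n\ge(nJ_t-1)/(n-1)$. The right side exceeds $e^{-t}$ when $n(J_t-e^{-t})\ge1$, which is the stated condition. Lemma 3(ii) applies.

**Part (c).** Here $\ell(0)<0$. By Lemma 1(iv), $\ell$ has a unique zero $r_t^2$ in $(0,1)$ and is positive on $(r_t^2,1)$. So (4) gives $r\le r_t$. At $t=t_d$ the function $\ell$ is positive on $(0,1)$, and continuity in $t$ gives $r_t\to0$. ∎

### A.4 The cost of an interior centroid

For $t>t_d$, set
$$s=\frac{d-1}3,\qquad\theta=\frac st\in(0,1),\qquad g=\frac{\gamma(s)}{1-\theta}.$$
Lemma 1(iii) gives $\gamma(s)\le s-s^2/t=(1-\theta)s$. With Lemma 1(ii), this yields
$$\frac{d-1}2\log\frac43\le g\le s.\tag{5}$$

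**Lemma 4** (Interior cost). Let $t>t_d$, and let $W=\sum_jk_t(\cdot,w_j)$ for a nonempty finite family of points $w_j\in\mathbb B$. If $\|z\|<1$ and $W(z)\le\min_{\mathbb S}W$, then
$$W(z)\ge e^{-t+g}.$$

*Proof.* Let $r=\|z\|$.

**Case 1: $tr\ge s$.** Put $\hat z=z/r$. Since $W(\hat z)\ge W(z)$, some $w=w_j$ satisfies $\|\hat z-w\|\le\|z-w\|$. Expanding the squares gives $\hat z\cdot w\ge(1+r)/2$. Hence
$$\|z-w\|^2\le r^2+1-r(1+r)=1-r.$$
By (5), $W(z)\ge e^{-t+tr}\ge e^{-t+g}$.

**Case 2: $tr<s$.** We sweep at the temperature $s$, starting from the dilated point $z/\theta$, which lies in the open ball. Let $\omega=\omega_{2s,\,z/\theta}$. For $w\in\mathbb B$, Lemma 2 gives
$$\begin{aligned}\int k_s(u,w)\,d\omega(u)&\le e^{-s-s\|w\|^2}\,\frac{\Phi(2s)}{\Phi(2tr)}\,e^{2t\,z\cdot w}\\&=k_t(z,w)\exp\big(-\gamma(s)+(t-s)\|w\|^2+tr^2-\psi(2tr)\big)\\&\le k_t(z,w)\,e^{t-s-\gamma(s)}.\end{aligned}$$
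The last step uses Lemma 1(iii) with $b=tr$.

Since $x\mapsto x^\theta$ is subadditive, $W(u)^\theta\le\sum_jk_s(u,w_j)$. Also $t-s-\gamma(s)=(1-\theta)(t-g)$. Therefore
$$W(z)^\theta\le\int W^\theta\,d\omega\le e^{(1-\theta)(t-g)}\,W(z).$$
Rearranging gives the claim. ∎

### A.5 The energy of a kissing configuration

**Lemma 5.** For all sufficiently large $d$, the following holds. If $u_0,u_1,\dots\in\mathbb S$ have pairwise distances at least $1$ and $t\ge t_d$, then
$$\sum_{j\ge1}k_t(u_0,u_j)\le e^{-t+0.138d}.$$

*Proof.* Put $c_j=u_0\cdot u_j\le1/2$. By (1), we have $t\ge0.8d$ for large $d$. So
$$e^t\,k_t(u_0,u_j)=e^{-t(1-2c_j)}\le e^{-0.8d(1-2c_j)}.$$
We bound the sum of the right sides, which does not depend on $t$. By (F3), the indices with $c_j\le1/4$ contribute at most $\tau_de^{-0.4d}\le1$.

**Counting close neighbours.** Fix $h\in[1/4,1/2]$. For $c_j\ge h$, write $u_j=c_ju_0+\sqrt{1-c_j^2}\,u'_j$, where $u'_j$ is a unit vector orthogonal to $u_0$. For two such indices,
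$$u'_i\cdot u'_j\le\frac{1/2-c_ic_j}{\sqrt{(1-c_i^2)(1-c_j^2)}}\le\frac{1/2-h^2}{1-h^2}=:c(h).$$
To see the second inequality, note that the derivative of the middle expression in $c_i$ has the sign of $c_i/2-c_j$. This is nonpositive on $[1/4,1/2]^2$, and the same holds with the indices exchanged. By (F3), at most $e^{(R(c(h))+o(1))d}$ indices have $c_j\ge h$.

**Bounding the exponent.** For $h\in[1/4,1/2]$, we have $c(h)\in[1/3,1/2]$ and $|c'(h)|=h/(1-h^2)^2\le8/9$. For $c\in[1/3,1/2]$, we have $\alpha\ge0.0303$, and so
$$0<R'(c)=\frac{c}{2(1-c^2)^{3/2}}\log\Big(1+\frac1\alpha\Big)\le0.385\times3.53<1.36.$$
Since $c(1/2)=1/3$, it follows that
$$R(c(h))\le0.1369+1.25\,(1/2-h).$$

**Summing over slices.** Let $h_l=1/2-l/2000$ for $0\le l\le500$. For $l\ge1$, the indices with $h_l<c_j\le h_{l-1}$ contribute at most
$$\exp\Big(d\Big[0.1369+\frac{1.25\,l-1.6\,(l-1)}{2000}+o(1)\Big]\Big)\le e^{(0.1376+o(1))d}.$$
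There are only $500$ slices, so the total is at most $e^{0.138d}$ for large $d$. ∎

### A.6 The critical batch size

*Proof of Theorem 2.* If $t\le t_d$, every size is good by Theorem 1(a). Assume that $t>t_d$, and let
$$E_n=\min_{z\in\mathbb B^n}\sum_{i<j}k_t(z_i,z_j),\qquad E_1=0.$$
The sequence $E_n$ is nondecreasing. Since $N=n$, the configurations attaining $E_n$ are the minimizers of $F$. Call $n\ge2$ *exceptional* if one of them has an interior point. By Lemma 3(i), every other size is good.

Let $n$ be exceptional, and let $z_1$ be an interior point of an optimal configuration. Then $z_1$ minimizes the potential $W$ of the other points over $\mathbb B$. Those points have energy at least $E_{n-1}$. Lemma 4 gives
$$E_n-E_{n-1}\ge W(z_1)\ge e^{-t+g}.\tag{6}$$

**Part (a).** Take $m$ points of a kissing configuration. Lemma 5 gives $E_m\le m\,e^{-t+0.138d}$. The increments $E_n-E_{n-1}$ for $2\le n\le m$ are nonnegative and sum to $E_m$. By (5) and (6), the number of exceptional sizes $n\le m$ is at most
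$$m\,e^{0.138d-0.1438(d-1)}.$$
This is at most $e^{-d/200}m$ for $d\ge180$. The dimension required in Lemma 5 does not depend on $t$ or $m$.

**Part (b).** By compactness and the definition of $\tau_d$, there is $D<1$ such that any $\tau_d+1$ points of $\mathbb S$ contain a pair at distance at most $D$. For every $n>\tau_d$,
$$Q_n\ge Q_{\tau_d+1}\ge\binom{\tau_d+1}2^{-1}e^{-tD^2}.$$
The right side exceeds $e^{-t}$ for all large $t$. Lemma 3(ii) applies.

**Part (c).** Let $n$ be the least exceptional size. Then $E_{n-1}$ is attained by points of $\mathbb S$. Let $W$ be their potential. Adding one point of $\mathbb S$ and using subadditivity gives
$$(E_n-E_{n-1})^\theta\le\int W^\theta\,d\sigma\le(n-1)J_s=(n-1)e^{-s-\gamma(s)}.$$
By (6), the left side is at least $e^{-s+\theta g}$. Hence $\log(n-1)\ge\theta g+\gamma(s)=g$. By (5), $n>(4/3)^{(d-1)/2}$.

**Part (d).** Put $D=e^{-\epsilon/2}$. For $v\in\mathbb S$, the cap $\{u\in\mathbb S:u\cdot v\ge\sqrt{1-D^2}\}$ lies in the ball of radius $D$ centred at $\sqrt{1-D^2}\,v$. Its measure is $D^de^{o(d)}$, which is at least $2e^{-\epsilon d}$ for large $d$. By averaging over $v$, every finite configuration on $\mathbb S$ has at least this fraction of its points in some such cap.

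First apply this to a kissing configuration of size $\tau_d$, and rescale the small ball to $\mathbb B$. For $n\le e^{-\epsilon d}\tau_d$, we obtain $n$ points of $\mathbb B$ with squared distances at least $e^\epsilon\ge1+\epsilon$. By (F3),
$$E_n\le\tau_d^2\,e^{-t-5d}<e^{-t}.$$
By (6), the size $n$ is not exceptional.

Next apply it to any $n_0=\lceil e^{\epsilon d}\tau_d\rceil$ points of $\mathbb S$. More than $\tau_d$ of them lie in a ball of radius $D$. If their distances all exceeded $D$, any two would subtend an angle above $60^\circ$ at the centre of that ball. This would contradict the definition of $\tau_d$. Hence $Q_{n_0}\ge n_0^{-2}e^{-tD^2}$.

We have $t(1-D^2)\ge0.6\,\epsilon t\ge3d$, while (F3) gives $2\log n_0\le2.6d$ for large $d$. So $Q_n>e^{-t}$ for all $n\ge n_0$, and Lemma 3(ii) applies. ∎

### A.7 Guarantees with a prior kernel

**Connectivity implies $\rho<1$.** The operator $A$ is a contraction, and $0\preceq S\preceq\mathrm{Id}$. Suppose that $TT^*h=h$. Then $\|Sh\|=\|h\|$, so $Sh=h$ and $Kh=h$. It also follows that $\|A^*h\|=\|h\|$. The identity $Kh=h$ makes $h$ constant along kernel edges, and the norm identity makes it constant along augmentation edges. If each class is connected, then $\ker(\mathrm{Id}-TT^*)$ lies in the range of $P$. In finite dimension, this gives $\mathrm{Id}-TT^*\succeq c\,(\mathrm{Id}-P)$ for some $c>0$.

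**A lower bound on the loss.** Let $m_k$ and $b_k$ be the mean and total variance of $Tf$ on class $k$. Put
$$a=\frac1C\sum_k\|m_k\|^2,\qquad b=\frac1C\sum_kb_k,\qquad\bar m=\frac1C\sum_km_k.$$
For $\rho'>\rho$, Definition 3.4 shows that $(P+(\mathrm{Id}-P)/\rho')\,T$ is a contraction. Since $f$ has $L^2$ norm $1$, this gives $a+b/\rho'^2\le1$. Hence $a\le1$ and
$$b\le\rho^2(1-a).\tag{7}$$

Let $D_{kl}=\|m_k-m_l\|^2+b_k+b_l$. This is the mean squared distance between the values of $Tf$ on independent images of classes $k$ and $l$. Jensen's inequality gives
$$e^{\mathcal L_K(f)}\ge\frac1{C^2}\sum_{k,l}e^{-tD_{kl}}.\tag{8}$$

Put $h_{kl}=t\big(\frac{2C}{C-1}-D_{kl}\big)$ and $\varphi(x)=e^x-1-x\ge0$. The diagonal terms of (8) are at least $1-2tb_k$. The other terms equal $q(1+h_{kl}+\varphi(h_{kl}))$. Since $\sum_{k,l}\|m_k-m_l\|^2=2C^2(a-\|\bar m\|^2)$, the affine parts add up to
$$\frac1{C^2}\Big[\sum_k(1-2tb_k)+q\sum_{k\ne l}(1+h_{kl})\Big]=Z+2tq\,(1-a+\|\bar m\|^2)-2tZb.\tag{9}$$
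Dividing by $Z$ and using (7), we obtain
$$\Delta(f)\ge2t(\rho_*^2-\rho^2)(1-a)+\frac{\rho_*^2}{C^2}\sum_{k\ne l}\varphi(h_{kl}).\tag{10}$$

*Proof of Theorem 4.* Nonnegativity of $\Delta$ follows from (10). Since $(\mathrm{Id}-S)^2\preceq\mathrm{Id}-S^2$, we have $\|Af-Tf\|_{L^2}^2\le1-a-b$. Therefore
$$\mathbb E\|\mu_{\bar x}-m_y\|^2\le2(1-a-b)+2b=2(1-a).$$

Discard the classes with $b_k>1/4$. They have total probability at most $4b\le4(1-a)$.

Among the remaining classes, discard each $k$ for which another remaining class $l$ has $\|m_k-m_l\|^2\le1/2$. Such a pair has $D_{kl}\le1$, so $h_{kl}\ge t$. By (10), these classes have total probability at most $C\Delta/(\rho_*^2\varphi(t))$.

Classify by the nearest mean among the classes that are left, or arbitrarily if none is left. This rule is affine. An error on a retained class requires $\|\mu_{\bar x}-m_y\|^2\ge1/8$, which has probability at most $16(1-a)$. The total error is thus at most
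$$20(1-a)+\frac{C\Delta}{\rho_*^2\varphi(t)}.$$
Bounding $1-a$ by (10) finishes the proof. ∎

*Proof of Theorem 3.* With no edge between classes, each view belongs to one class and $T$ acts on each class separately. Both $T$ and $T^*$ preserve class indicators. Consequently $m_k$ is also the mean of $f$ on class $k$, and $\rho$ is the norm of $T$ on functions with zero class means. The variance of $f$ on class $k$ is $\delta_k=1-\|m_k\|^2$, so $b_k\le\rho^2\delta_k$. The encoder is collapsed exactly when all $\delta_k$ vanish.

**Part (a).** Write $\gamma=\gamma(t)$. The hypothesis gives $t\rho^2<\gamma\le t$. For $k\ne l$, let
$$G_{kl}=e^{-\gamma(\delta_k+\delta_l)}k_t(m_k,m_l).$$
Since $\|m_k-m_l\|^2+\delta_k+\delta_l=2-2m_k\cdot m_l\le4$, we have $G_{kl}\ge e^{-4t}$.

Draw $u_k\sim\omega_{m_k}$ independently. Applying (2) twice, together with Lemma 1(iv), gives $\mathbb Ek_t(u_k,u_l)\le G_{kl}$. Hence $\sum_{k\ne l}G_{kl}\ge C(C-1)Q_C$. Moreover,
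$$e^{-tD_{kl}}\ge G_{kl}\big(1+(\gamma-t\rho^2)(\delta_k+\delta_l)\big),\qquad e^{-tD_{kk}}\ge1-2t\rho^2\delta_k.$$
Substituting in (8),
$$C^2e^{\mathcal L_K(f)}\ge C+C(C-1)Q_C+2\big[(\gamma-t\rho^2)(C-1)e^{-4t}-t\rho^2\big]\sum_k\delta_k.$$
The bracket is positive by hypothesis, and a collapsed encoder attains $C+C(C-1)Q_C$. So every minimizer has all $\delta_k=0$.

**Part (b).** Let $v_1,\dots,v_C\in\mathbb S$ be a centred regular simplex. The encoder sending class $k$ to $v_k$ has $\Delta=0$. If $\rho<\rho_*$, then (10) shows that every minimizer has $a=1$ and all $h_{kl}=0$. It is therefore collapsed onto such a simplex.

Now let $\rho>\rho_*$. Every collapsed encoder has $a=1$, so it has $\Delta\ge0$ by (10). Choose a real function $h$ on views with zero class means, $\|h\|_{L^2}=1$ and $\|Th\|_{L^2}=\rho$. Since $C\le d$, there is a unit vector $w$ orthogonal to the simplex. For a view $x$ of class $k$ and small $\eta>0$, set
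$$f_\eta(x)=\sqrt{1-\eta^2h(x)^2}\;v_k+\eta\,h(x)\,w.$$
This encoder has
$$1-a=\eta^2+O(\eta^4),\qquad b=\rho^2\eta^2+O(\eta^4),\qquad\|\bar m\|^2=O(\eta^4).$$
Every squared distance between values of $Tf_\eta$ differs from its value at $\eta=0$ by $O(\eta^2)$. So $e^{\mathcal L_K(f_\eta)}$ equals its linearization (9) up to $O(\eta^4)$, and
$$\Delta(f_\eta)=2t(\rho_*^2-\rho^2)\,\eta^2+O(\eta^4).$$
This is negative for small $\eta$, so no collapsed encoder is a minimizer. ∎
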